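# Kernel Spectral Clustering of Large Dimensional Data with Heavy Tails

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how many moments the random matrix analysis of kernel spectral clustering requires. The data are $n$ affine images of vectors with $p$ i.i.d. entries, $n$ is proportional to $p$, and class means and covariances are bounded. Under growth conditions on the kernel, we obtain an operator norm equivalent of the normalized Laplacian, in probability, from three moments, and we show that this order cannot be lowered. When the covariance traces differ by $O(\sqrt p)$, we find the exact tail condition under which the spiked equivalent of Couillet and Benaych-Georges, with one coefficient corrected, holds for all $C^3$ kernels. It is weaker than a fourth moment. For isotropic noise with $3+\epsilon$ moments, the Gaussian kernel with zero diagonal has the same leading eigenvalues and eigenvector alignments as for Gaussian data, under an explicit bandwidth condition.**

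## I. Introduction

The Ng–Jordan–Weiss algorithm [1] clusters $x_1,\ldots,x_n\in\mathbb R^p$ using the leading eigenvectors of $L=nD^{-1/2}KD^{-1/2}$, where $K_{ij}=f(\|x_i-x_j\|^2/p)$ for $i\ne j$ and $D$ is the diagonal matrix of row sums of $K$. For Gaussian mixtures with $n$ proportional to $p$, Couillet and Benaych-Georges [2], [3] approximate $L$ in operator norm by a spiked random matrix. They then read the isolated eigenvalues and eigenvectors off that matrix. Their experiments suggest that Gaussianity is not essential.

To our knowledge, all existing approximations of this kind need light tails. El Karoui [4] treats $K$ for one class, with $5+\epsilon$ moments and a $C^3$ kernel. The extension [6] to non-Gaussian mixtures assumes concentrated vectors. The bounds of [7], [8], which compare $K$ with its mean or with a block matrix, assume concentration or moments of all orders. There is a natural obstruction at the fourth moment: below it, distances no longer concentrate uniformly and the norm of the Gram matrix diverges [9], [10]. Self-normalization can remove this obstruction for sample correlation matrices [11], [12], for which a transition at tail index three has recently been found [13].

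We show that the Laplacian also has an equivalent beyond this obstruction. As in [5], [14], we keep the norms of the data inside the kernel function. Our main findings are:

- for kernels with controlled growth, three moments give an equivalent with no constraint on the covariance traces, and it can fail for every tail index in $(2,3)$;
- in the regime of [2], the spiked form holds for all $C^3$ kernels exactly under the tail condition (T) below. For tails $s^{-4}(\log s)^{-a}$, this means $a>1/3$. One coefficient of [2], [3] has to be corrected, even for Gaussian data;
- for centered isotropic data of tail index in $(3,4)$, every positive bounded continuous kernel that is not exponential on $[2,\infty)$ produces diverging eigenvalues. The Gaussian kernel with zero diagonal and a suitable bandwidth keeps the phase transition found for Gaussian data.

*Notations:* We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The diagonal matrix built from $v$ is $\mathcal D(v)$, and $v^{\circ2}=\{v_i^2\}$. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. Random limits are in probability, "w.h.p." means with probability tending to one, and $o_P(1)$ refers to the operator norm for matrices. The symbols $\lesssim$ and $\kappa$ involve constants independent of $n$.

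## II. Model and Theoretical Results

The data belong to a fixed number of classes $\mathcal C_1,\ldots,\mathcal C_k$, of sizes $n_1,\ldots,n_k$. For $x_i\in\mathcal C_a$,
$$x_i=\mu_a+w_i,\qquad w_i=C_a^{1/2}z_i .$$
The entries $z_{il}$ are independent copies of a fixed variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. When $i,j$ and $a,b$ appear together, it is understood that $x_i\in\mathcal C_a$ and $x_j\in\mathcal C_b$. Let $c=\{n_a/n\}_{a=1}^k$, $\mu^\circ=\sum_ac_a\mu_a$, $C^\circ=\sum_ac_aC_a$, $\mu_a^\circ=\mu_a-\mu^\circ$ and $C_a^\circ=C_a-C^\circ$.

*Assumption 1 (Growth rate):* As $n\to\infty$ through all integers, $p/n\to c_0\in(0,\infty)$, each $c_a$ has a positive limit, $\|\mu_a^\circ\|=O(1)$ and $\|C_a\|=O(1)$.

We set $K_{ii}=f_0\ge0$. This covers both $f_0=f(0)$, as in [2], and $f_0=0$, as in [1]. For a symmetric matrix $A$ with positive row sums, let $D_A=\mathcal D(A1_n)$ and
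$$\mathcal L(A)=nD_A^{-1/2}AD_A^{-1/2}-n\frac{D_A^{1/2}1_n1_n^{\mathsf T}D_A^{1/2}}{1_n^{\mathsf T}D_A1_n}.$$
As in [2], we study $L'=\mathcal L(K)$. This is $L$ with its trivial eigenvalue $n$ moved to zero.

*Assumption 2 (Kernel function):* The function $f:[0,\infty)\to(0,\infty)$ is $C^2$, with $|f'|+|f''|\le\kappa f$ and $f(y)\le\kappa f(x)$ for $y\ge x$. Either $f_0=0$ or $\inf f>0$.

Examples are $e^{-\beta x}$ and $(1+x)^{-\beta}$ with $\beta>0$ and $f_0=0$. Define
$$G_{ij}=\frac1p(x_i-\mu^\circ)^{\mathsf T}(x_j-\mu^\circ),\qquad r_i=G_{ii},\qquad S_{ij}=\frac1{p^2}\operatorname{tr}C_aC_b .$$

**Theorem 1 (Random matrix equivalent).** *Let Assumptions 1 and 2 hold and $\mathbb E|\xi|^3<\infty$. Put $\hat K_{ii}=f_0$ and, for $i\ne j$,*
$$\hat K_{ij}=f(r_i+r_j)-2f'(r_i+r_j)G_{ij}+2f''(r_i+r_j)S_{ij}.$$
*Then $\hat L'=\mathcal L(\hat K)$ is well defined w.h.p., and $\|L'-\hat L'\|\to0$.*

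Thus $f$ acts only on the $n$ norms $r_i$, and the inner products enter $\hat K$ linearly. The error is additive, although $\max_ir_i$, $\|G\|$ and $\|L'\|$ may all diverge. Proposition 1 below shows that the exponent three is optimal.

We next ask when the equivalent takes the spiked form. Let $J\in\mathbb R^{n\times k}$ be the matrix of class indicators, $P=I_n-\frac1n1_n1_n^{\mathsf T}$, and
$$M=[\mu_1^\circ,\ldots,\mu_k^\circ],\quad \tau=\tfrac2p\operatorname{tr}C^\circ,\quad t=\{\tfrac1{\sqrt p}\operatorname{tr}C_a^\circ\}_a,\quad T=\{\tfrac1p\operatorname{tr}C_a^\circ C_b^\circ\}_{a,b},$$
$$\psi=\{\tfrac1p(\|w_i\|^2-\operatorname{tr}C_a)\}_i,\qquad \bar u=\psi+Jt/\sqrt p .$$
With $f,f',f''$ evaluated at $\tau$, and $\theta=f''/f-(f'/f)^2$, set
$$\tilde L'=-\frac{2f'}{f}PGP+\theta\,\bar u\bar u^{\mathsf T}+\frac{2f''}{pf}JTJ^{\mathsf T}+\frac{f_0-f+\tau f'}{f}P .$$
Finally, let $\varepsilon(s)=s^4\,\mathbb P(|\xi|>s)$ and $m(s)=\mathbb E[\xi^4;|\xi|\le s]$. The relevant tail condition is
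$$\lim_{s\to\infty}\varepsilon(s)\sqrt{m(s)}=0.\tag{T}$$

**Theorem 2 (Domain of the spiked equivalent).** *Let Assumption 1 hold, with $\operatorname{tr}C_a^\circ=O(\sqrt p)$ and $\tau\to\tau_\infty>0$. Let $f$ be measurable with $f(\tau_\infty)>0$, and let $f_0\ge0$ be arbitrary.*

*(i) We have $\|L'-\tilde L'\|\to0$ if (T) holds and $f$ is $C^3$ near $\tau_\infty$. The same is true if $\mathbb E\xi^4<\infty$ and $f$ is $C^2$ near $\tau_\infty$.*

*(ii) Conversely, let $\mu_a=0$ and $C_a=I_p$ for all $a$. There is a positive bounded $C^\infty$ kernel for which $\|L'-\tilde L'\|\to0$ implies (T).*

If $\mathbb P(|\xi|>s)\asymp s^{-4}(\log s)^{-a}$ with $a<1$, then $m(s)\asymp(\log s)^{1-a}$, so (T) means $a>1/3$. By comparison, the norm of the Gram matrix stays bounded for every $a>0$ [9], while a fourth moment needs $a>1$.

*Remark (The coefficient $\theta$):* Expanding the equivalent printed in [2, Theorem 1] and [3, Theorem 1] gives $\tilde L'-\frac14(f'/f)^2\bar u\bar u^{\mathsf T}+o_P(1)$. For Gaussian data $\|\bar u\|$ stays away from zero, so that formula fails when $f'(\tau_\infty)\ne0$. It becomes correct once $\frac{5f'}{8f}$ is replaced by $\frac{f'}{2f}$. As a check, for $f(x)=e^{-\beta x}$ the matrix $\{f(\tau+\bar u_i+\bar u_j)\}$ has rank one, so $\mathcal L$ maps it to zero. Accordingly, $\theta=0$ for this kernel.

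## III. Special Cases

We now take $C_a=I_p$, so that $\tau=2$. We say that $\xi$ has tail index $\alpha$ if $s^\alpha\mathbb P(|\xi|>s)$ has a positive finite limit.

**Proposition 1 (Spurious eigenvalues).** *Let Assumption 1 hold with $\mu_a=0$ and $C_a=I_p$, and let $\xi$ have tail index $\alpha$.*

*(i) If $2<\alpha<3$, $f(x)=e^{-\beta x}$ with $\beta>0$, and $f_0=0$, then $\lambda_1(L')\to\infty$ and $\|L'-\hat L'\|\to\infty$. The latter norm is taken to be infinite when $\hat L'$ is undefined.*

*(ii) Let $3<\alpha<4$, and let $f$ be positive, bounded, continuous and not of the form $\kappa e^{-\beta x}$, $\beta\ge0$, on $[2,\infty)$. Then $\|L'\|\gtrsim p^{2-\alpha/2}$ w.h.p. If $f(x)=(1+x)^{-\beta}$ with $\beta>0$, then $\lambda_j(L')\gtrsim p^{2-\alpha/2}$ w.h.p. for every fixed $j$.*

*(iii) If $3<\alpha<4$, $f(x)=e^{-\beta x}$ with $\beta>0$, and $f_0>0$, then $\lambda_1(L')\to\infty$.*

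In the last example of (ii), no sum of a bounded matrix and a matrix of fixed rank can approximate $L'$. The proposition leaves one nonconstant candidate for $3<\alpha<4$: the Gaussian kernel with zero diagonal, which is the original choice of [1]. For this kernel, define
$$\lambda(\ell)=2\beta\Big(\frac{\ell}{c_0}+\frac{\ell}{\ell-1}-1\Big)-1,\qquad \lambda_+=\lambda(1+\sqrt{c_0}),$$
and consider the bandwidth condition
$$\sup_{r\ge1}\Big(\frac{2\beta r}{\sqrt{c_0}}-1\Big)e^{-\beta(r-1)}\le\lambda_+ .\tag{B}$$

**Theorem 3 (Isolated eigenvalues and eigenvector projections).** *Let Assumption 1 hold with $C_a=I_p$, and let $\mathbb E|\xi|^{3+\epsilon}<\infty$ for some $\epsilon>0$. Take $f(x)=e^{-\beta x}$ with $\beta>0$, and $f_0=0$. Suppose that the $k$ largest eigenvalues of $I_p+M\mathcal D(c)M^{\mathsf T}$ tend to $\ell_1\ge\cdots\ge\ell_k$, exactly $k_0$ of which exceed $1+\sqrt{c_0}$.*

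*Under (B), $\lambda_j(L')\to\lambda(\ell_j)$ for $j\le k_0$, and $\lambda_j(L')\to\lambda_+$ for every fixed $j>k_0$. Moreover, for $\ell\in\{\ell_1,\ldots,\ell_{k_0}\}$,*
$$\frac1nJ^{\mathsf T}\Pi J=\Big(\frac1\ell-\frac{c_0}{\ell(\ell-1)^2}\Big)\mathcal D(c)M^{\mathsf T}\Upsilon\Upsilon^{\mathsf T}M\mathcal D(c)+o_P(1).$$
*Here $\Pi$ projects on the eigenvectors of $L'$ whose indices $j$ satisfy $\ell_j=\ell$, and $\Upsilon$ holds the corresponding orthonormal eigenvectors of $I_p+M\mathcal D(c)M^{\mathsf T}$.*

*If (B) fails and $\xi$ has tail index in $(3,4)$, there is $\lambda>\lambda_+$ such that $\lambda_j(L')>\lambda$ w.h.p. for every fixed $j$.*

The limits under (B) are those obtained for Gaussian data in [2, Section III]. Condition (B) holds whenever $\beta\ge1+\sqrt{c_0}/2$, since the supremum is then attained at $r=1$. For the standard value $\beta=1/2$, it reads $2e^{-(1+\sqrt{c_0})/2}+\sqrt{c_0}\le2+1/\sqrt{c_0}$, which holds for all $c_0\le4$.

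## IV. Proofs

By translation invariance we take $\mu^\circ=0$. We write $d=K1_n$, and $A_{\rm off}$ for the matrix $A$ with its diagonal set to zero.

### A. Preliminary lemmas

We use the following consequence of [15, Lemma B.26]. If $z\in\mathbb R^p$ has i.i.d. centered entries distributed as $\zeta$, and $\|A\|\lesssim1$, then for $q\in\{2,4\}$,
$$\mathbb E|z^{\mathsf T}Az-\mathbb Ez^{\mathsf T}Az|^q\lesssim(p\,\mathbb E\zeta^4)^{q/2}+p\,\mathbb E\zeta^{2q}.\tag{1}$$

**Lemma 1.** *Let Assumption 1 hold and $\mathbb E|\xi|^3<\infty$. Then $r_i-\frac1p\operatorname{tr}C_a\to0$ for each $i$, at a rate independent of $i$. Furthermore:*

*(a) $\max_{i\ne j}|G_{ij}|\to0$;*

*(b) $\|\{G_{ij}^2-S_{ij}\}_{\rm off}\|\to0$;*

*(c) $\sum_{i\ne j}\epsilon_{ij}^2G_{ij}^4\to0$ for any uniformly bounded random variables $\epsilon_{ij}$ with $\max_{i\ne j}\mathbb E|\epsilon_{ij}|\to0$.*

*Proof.* Let $\xi'$ be $\xi1_{|\xi|\le p^{1/3}}$ minus its mean, and $\xi''=\xi-\xi'$. Split $z_i=z_i'+z_i''$ accordingly. Then $\sigma^2=\mathbb E\xi'^2\to1$, and
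$$\mathbb E\xi''^2=o(p^{-1/3}),\qquad \mathbb E|\xi''|^3=o(1),\qquad \mathbb E|\xi'|^q\lesssim p^{(q-3)/3}\quad(q\ge3).$$
The claim on $r_i$ follows from (1) applied to $z_i'$, together with $\mathbb E\|z_i''\|^2=o(p)$.

Let $y,y'$ be independent vectors with i.i.d. centered entries distributed as $\zeta,\zeta'$, and let $\|A\|\lesssim1$. Rosenthal's inequality, applied first in $y$ and then in $y'$, gives for $q\ge2$
$$\mathbb E|y^{\mathsf T}Ay'|^q\lesssim(p\,\mathbb E\zeta^2\,\mathbb E\zeta'^2)^{q/2}+p\,\mathbb E|\zeta|^q\,\mathbb E|\zeta'|^q.\tag{2}$$
For $i\ne j$, put $G'_{ij}=z_i'^{\mathsf T}C_a^{1/2}C_b^{1/2}z_j'/p$ and $G''_{ij}=G_{ij}-G'_{ij}$. Since $\mathbb E|\mu_a^{\mathsf T}w_j|^3=O(1)$, (2) yields
$$\mathbb E|G'_{ij}|^6\lesssim p^{-3},\qquad \mathbb E|G'_{ij}|^8\lesssim p^{-11/3},\qquad \mathbb E|G''_{ij}|^3=o(p^{-2}).$$
Summing over $i\ne j$, we get $\sum|G'_{ij}|^6\to0$, $\sum|G''_{ij}|^3\to0$ and $\sum G_{ij}'^4=O_P(1)$. This proves (a), and also $\sum G_{ij}''^4\to0$. Hölder's inequality gives $\mathbb E[\epsilon_{ij}^2G_{ij}'^4]=o(p^{-2})$, whence (c).

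By Cauchy–Schwarz, $\{G_{ij}^2-G_{ij}'^2\}_{\rm off}$ vanishes in Frobenius norm. Also $\mathbb EG_{ij}'^2=\sigma^4S_{ij}=S_{ij}+o(1/p)$. For (b) it thus suffices to treat $H=\{G_{ij}'^2-\mathbb EG_{ij}'^2\}_{\rm off}$. Following [4], we bound $\mathbb E\operatorname{tr}H^4$.

The $O(n^3)$ terms with a repeated index contribute $O(n^3p^{-11/3})$. For distinct $i,l,j,l'$,
$$\mathbb E[H_{il}H_{lj}H_{jl'}H_{l'i}]=\mathbb E[\Gamma_l\Gamma_{l'}],\qquad \Gamma_l=\mathbb E[H_{il}H_{lj}\mid z_i,z_j].$$
Write $pG'_{il}=y^{\mathsf T}z_l'$ and $pG'_{jl}=y'^{\mathsf T}z'_l$, where $y$ and $y'$ are bounded linear images of $z_i'$ and $z_j'$. Then
$$p^4\Gamma_l=2\sigma^4(y^{\mathsf T}y')^2+(\mathbb E\xi'^4-3\sigma^4)\sum_hy_h^2y_h'^2+\sigma^4(\|y\|^2-\mathbb E\|y\|^2)(\|y'\|^2-\mathbb E\|y'\|^2).$$
By (2), the bound $\mathbb Ey_h^4\lesssim p^{1/3}$, and (1), the three terms have $L^2$ norms $O(p)$, $O(p^{5/3})$ and $O(p^{4/3})$ respectively. Hence $\mathbb E\operatorname{tr}H^4\lesssim p^{-2/3}$. ∎

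**Lemma 2.** *Let $v\in(0,\infty)^n$, $V=\mathcal D(v)$, $\nu=1_n^{\mathsf T}v$, $e=V^{1/2}1_n/\sqrt\nu$ and $Q=I_n-ee^{\mathsf T}$. Let $N$ be symmetric, with $\delta_i=(NV^{1/2}1_n)_i/(\nu\sqrt{v_i})>-1$ for all $i$. If $A$ is a positive multiple of $vv^{\mathsf T}+V^{1/2}NV^{1/2}$, then*
$$\mathcal L(A)=\frac n\nu\,\Lambda Q\Big(N-\frac{Nee^{\mathsf T}N}{\nu+e^{\mathsf T}Ne}\Big)Q\Lambda,\qquad\Lambda=\mathcal D\{(1+\delta_i)^{-1/2}\}.$$

*Proof.* By homogeneity we may take $A=V^{1/2}BV^{1/2}$ with $B=\nu ee^{\mathsf T}+N$. Its row sums are $\nu v_i(1+\delta_i)$, so
$$\mathcal L(A)=\frac n\nu\Lambda\Big(B-\frac{Bee^{\mathsf T}B}{e^{\mathsf T}Be}\Big)\Lambda .$$
The bracket annihilates $e$, so it is unchanged by multiplying by $Q$ on both sides. Finally, $QB=QN$. ∎

### B. Proof of Theorem 1

Assumption 2 makes $f$ bounded and $\log f$ Lipschitz. By Lemma 1, w.h.p. $\max_{i\ne j}|G_{ij}|\le1$ and at least half of the $r_j$ are below a fixed constant. On this event,
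$$K_{ij}\lesssim\min\{f(r_i),f(r_j)\},\qquad d_i\asymp nf(r_i),\qquad 1_n^{\mathsf T}d\asymp n^2.\tag{3}$$
The condition on $f_0$ ensures that the first bound also holds for $i=j$.

Let $\Delta=K-\hat K$, which has zero diagonal. Since $\|x_i-x_j\|^2/p=r_i+r_j-2G_{ij}$, Taylor's formula gives, for $i\ne j$,
$$\Delta_{ij}=2q_{ij}G_{ij}^2-2f''(r_i+r_j)S_{ij},\qquad q_{ij}=2\int_0^1(1-s)f''(r_i+r_j-2sG_{ij})\,ds .$$
Put $\varphi_{ab}=f''(\frac1p\operatorname{tr}(C_a+C_b))/f(\frac1p\operatorname{tr}C_a)$. Then
$$\frac{\Delta_{ij}}{2f(r_i)}=\varphi_{ab}(G_{ij}^2-S_{ij})+\epsilon_{ij}G_{ij}^2-\epsilon'_{ij}S_{ij},$$
where $\epsilon_{ij}=q_{ij}/f(r_i)-\varphi_{ab}$ and $\epsilon'_{ij}=f''(r_i+r_j)/f(r_i)-\varphi_{ab}$. On the event above, these variables are uniformly bounded. They tend to zero for each pair, at a rate independent of the pair.

The first term defines a matrix of vanishing norm, by Lemma 1(b) applied to each of the $k^2$ blocks. The other two vanish in Frobenius norm, by Lemma 1(c) and $S_{ij}=O(1/p)$. With (3), this proves
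$$\|nD^{-1}\Delta\|\to0.\tag{4}$$

Let $\hat D=D_{\hat K}$. By (4), $\|D^{-1}\Delta1_n\|=o_P(n^{-1/2})$. So $\hat D$ is positive w.h.p., and $\Lambda=(D\hat D^{-1})^{1/2}$ satisfies $\|\Lambda^{\pm1}-I_n\|_F=o_P(n^{-1/2})$. Now
$$n\hat D^{-1/2}\hat K\hat D^{-1/2}=\Lambda\big(L-nD^{-1/2}\Delta D^{-1/2}\big)\Lambda .$$
The matrix $nD^{-1/2}\Delta D^{-1/2}$ is symmetric and similar to $nD^{-1}\Delta$, so it vanishes by (4). By (3), the entries of $L$ are bounded, so $\|(\Lambda-I_n)L\|_F\lesssim\sqrt n\,\|\Lambda-I_n\|_F\to0$. The left side of the last display is therefore $L+o_P(1)$.

It remains to compare the rank-one terms. They are $nee^{\mathsf T}$ and $n\hat e\hat e^{\mathsf T}$, for unit vectors $e\propto D^{1/2}1_n$ and $\hat e\propto\Lambda^{-1}e$. By (3), $\|e\|_\infty\lesssim n^{-1/2}$. Hence $\|\hat e-e\|=o_P(1/n)$, which concludes the proof. ∎

### C. Proof of Theorem 2(i)

Either hypothesis implies $\varepsilon(s)\to0$, which we assume throughout this subsection. Then $\mathbb E|\xi|^3<\infty$. Also, $\|[z_1,\ldots,z_n]\|=O_P(\sqrt p)$ by Silverstein's theorem [9], so $\|G\|=O_P(1)$. Moreover,
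$$m(2s)-m(s)\le16\,\varepsilon(s)\to0.\tag{5}$$
Thus $m_p=\max\{1,m(\sqrt p)\}$ is $O(\log p)$. Put $u_i=r_i-\tau/2$.

**Lemma 3.** *If $\varepsilon(s)\to0$, then:*

*(a) $\|u\|^2=O_P(m_p)$, $\|u^{\circ2}\|\to0$, and $\|u-\bar u\|+\|u-Pu\|=O_P(p^{-1/4})$;*

*(b) under (T), $m_p\|u^{\circ2}\|^2\to0$;*

*(c) if $\mu_a=0$, $C_a=I_p$ and $\mathbb E\xi^4=\infty$, then $\|u\|^2/m_p\to1/c_0$.*

*Proof.* Take $s_\star=\sqrt p$ for (a) and (c), and $s_\star=\sqrt p\,m_p^{-1/8}$ for (b). We first check that
$$np\,\mathbb P(|\xi|>s_\star)\to0,\qquad p^{-2}\int_0^{s_\star}s^3\varepsilon(s)\,ds=\begin{cases}o(1)&\text{for (a), (c)},\\ o(1/m_p)&\text{for (b)}.\end{cases}\tag{6}$$
For (a) and (c) this is immediate. For (b), let $s_0=\sqrt p/m_p^2$. By (5), $m(\sqrt p)-m(s_0)=o(1+\log m_p)$, so $m(s_0)\ge m_p/2$ eventually. Then (T) gives $\varepsilon(s)=o(m_p^{-1/2})$ uniformly in $s\ge s_0$. This proves the first claim, and shows that the integral is $o(s_0^4)+o(s_\star^4m_p^{-1/2})=o(p^2/m_p)$.

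Let $\bar z_i$ be $z_i$ with its entries truncated at $s_\star$ and recentered. Put $\bar\psi_i=(\bar z_i^{\mathsf T}C_a\bar z_i-\mathbb E\bar z_i^{\mathsf T}C_a\bar z_i)/p$. By (6), w.h.p. no entry is truncated. Truncation changes the mean by $O(s_\star^{-3})$ and the variance by $O(s_\star^{-2})$. Hence $\|\psi-\bar\psi\|=O_P(\sqrt n/s_\star^2)=O_P(p^{-1/4})$. By (1) and $\mathbb E[\xi^8;|\xi|\le s_\star]\le8\int_0^{s_\star}s^3\varepsilon(s)ds$,
$$\mathbb E\bar\psi_i^2\lesssim\frac{m_p}p,\qquad \sum_i\mathbb E\bar\psi_i^4\lesssim\frac{m_p^2}{p}+p^{-2}\int_0^{s_\star}s^3\varepsilon(s)\,ds.\tag{7}$$
Next, $u_i-\bar u_i=(2\mu_a^{\mathsf T}w_i+\|\mu_a\|^2)/p$, so $\|u-\bar u\|=O_P(p^{-1/2})$. The vector $Jt/\sqrt p$ has entries $O(p^{-1/2})$ and is orthogonal to $1_n$. The $\bar\psi_i$ are independent and centered. Items (a) and (b) now follow from (6), (7) and Markov's inequality.

In (c), $\mathbb E\|\bar\psi\|^2\sim m_p/c_0$, and the variance of $\|\bar\psi\|^2$ vanishes by (7). ∎

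By Lemmas 1(a) and 3(a), $\|x_i-x_j\|^2/p\to\tau_\infty$ uniformly in $i\ne j$. We may thus modify $f$ outside a neighborhood of $\tau_\infty$ so that Assumption 2 holds with $\inf f>0$. Theorem 1 then applies. Define
$$\phi(x)=\frac{f(\tau+x)}{f(\tau)},\qquad \rho(x,y)=\frac{\phi(x+y)-\phi(x)\phi(y)}{\sqrt{\phi(x)\phi(y)}},\qquad \chi(x,y)=\frac{\phi'(x+y)}{\sqrt{\phi(x)\phi(y)}}.$$
With $v_i=\phi(u_i)$, we have $\hat K=f(\tau)(vv^{\mathsf T}+V^{1/2}NV^{1/2})$, where $N_{ii}=f_0/(f(\tau)v_i)-v_i$ and
$$N_{ij}=\rho(u_i,u_j)-2\chi(u_i,u_j)G_{ij}+2\frac{\phi''(u_i+u_j)}{\sqrt{v_iv_j}}S_{ij}\qquad(i\ne j).$$

Near the origin, $\chi(x,y)=\phi'(0)+\chi_1\cdot(x+y)+\text{remainder}$, with $\chi_1$ bounded. The linear term contributes $O(\|u\|_\infty\|G\|)=o_P(1)$ to $N$. For the remainder, use $\sum_{i,j}y_i^2G_{ij}^2\le\|y\|^2\|G\|^2$, valid for every vector $y$.

- If $f$ is $C^3$, the remainder is $O(x^2+y^2)$ and contributes $O(\|u^{\circ2}\|\|G\|)=o_P(1)$.
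- If $f$ is $C^2$ and $\mathbb E\xi^4<\infty$, it is $o(|x|+|y|)$ and contributes $o_P(\|u\|\|G\|)=o_P(1)$.

Since $G_{ii}=\tau/2+o_P(1)$ uniformly, we obtain
$$N=\{\rho(u_i,u_j)\}-\frac{2f'}fG+\frac{2f''}fS+\frac{f_0-f+\tau f'}{f}I_n+o_P(1).$$

The numerator of $\rho(x,y)$ equals $\int_0^x\!\int_0^y[\phi''(s+s')-\phi'(s)\phi'(s')]\,ds'ds$. Hence, near the origin,
$$\rho(x,y)-\theta xy=\begin{cases}o(|xy|)&\text{if $f$ is }C^2,\\ O(|xy|(|x|+|y|))&\text{if $f$ is }C^3.\end{cases}\tag{8}$$
In particular $\|N\|=O_P(\log p)$. In Lemma 2, the quantities $|\nu/n-1|$, $\|Q-P\|$ and $\max_i|\delta_i|$ are then all $O_P(n^{-1/2}\log p)$. Thus $L'=PNP+o_P(1)$. Using $PSP=JTJ^{\mathsf T}/p$ and Lemma 3(a), we find
$$L'=\tilde L'+P\{\rho(u_i,u_j)-\theta u_iu_j\}P+o_P(1).\tag{9}$$
By (8), the middle term has Frobenius norm $o_P(\|u\|^2)$ if $f$ is $C^2$, and $O_P(\|u^{\circ2}\|\|u\|)$ if $f$ is $C^3$. By Lemma 3, it vanishes under either hypothesis. ∎

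### D. Proofs of Theorem 2(ii) and Proposition 1

Here $\mu_a=0$, $C_a=I_p$ and $u_i=r_i-1$. Unless stated otherwise, only the variance of $\xi$ is assumed finite.

**Lemma 4.** *Let $f$ be positive, bounded and continuous.*

*(a) We have $1_n^{\mathsf T}d/n^2\to f(2)$. For each $\kappa$, uniformly over $i,j$ with $r_i,r_j\le\kappa$,*
$$L'_{ij}=\frac{K_{ij}}{\sqrt{f(2+u_i)f(2+u_j)}}-\frac{\sqrt{f(2+u_i)f(2+u_j)}}{f(2)}+o_P(1).$$
*For $f(x)=e^{-\beta x}$, the same formula links $\hat L'$, when defined, to $\hat K$.*

*(b) If $f$ is nondecreasing, then $d_i/n\ge f(9/4)-o_P(1)$ uniformly over $i$ with $r_i\ge3/2$.*

*(c) W.h.p., $u_i\ge\max_lz_{il}^2/p-\epsilon_p$ for all $i$. Here $\epsilon_p\to0$ is deterministic, and $\epsilon_p=O(p^{-1/8})$ if $\mathbb E|\xi|^3<\infty$.*

*(d) If $\xi$ has tail index $\alpha\in(2,4)$ and $0<\eta<x$, then w.h.p. $\#\{i:|u_i-x|\le\eta\}\gtrsim p^{2-\alpha/2}$.*

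*Proof.* Given $x_i$, the degree $d_i$ is a sum of independent bounded variables. By Hoeffding's inequality, $d_i/n$ is close to its conditional mean, uniformly in $i$. Given $x_i$, and for $j\ne i$, we also have $r_j\to1$ and $\mathbb E[G_{ij}^2\mid x_i]=r_i/p$. This proves (b), and gives $d_i/n=f(2+u_i)+o_P(1)$ for bounded $r_i$, whence (a). For $f(x)=e^{-\beta x}$, the entries of $\hat K$ are bounded because $|G_{ij}|\le(r_i+r_j)/2$, so the same argument applies.

For (c), Hoeffding's inequality shows that w.h.p., for all $i$,
$$\tfrac1p\textstyle\sum_l\min\{z_{il}^2,p^{1/4}\}\ge1-\mathbb E(\xi^2-p^{1/4})_+-p^{-1/8}.$$
Restoring the largest entry adds at least $(\max_lz_{il}^2-p^{1/4})/p$.

For (d), fix $i$. Consider the event that $|z_{il}^2/p-x|\le\eta/2$, while the other numbers $z_{il'}^2/p$ are below $x/2$ and have a sum within $\eta/2$ of $1$. These $p$ events are disjoint, and each has probability of order $p^{-\alpha/2}$. The count therefore dominates a binomial variable with mean of order $p^{2-\alpha/2}$. ∎

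*Proof of Theorem 2(ii).* Choose $f$ smooth and nondecreasing, with values in $[1/2,2]$, and equal to $1+(x-2)^3$ near $2$. Then $\tilde L'=(f_0-1)P$. Suppose that $\|L'-\tilde L'\|\to0$.

By Lemma 4(a) and (b), every $i$ with $r_i\ge3/2$ satisfies
$$L'_{ii}=\frac{nf_0}{d_i}-\frac{nd_i}{1_n^{\mathsf T}d}\le f_0-f(9/4)+o_P(1).$$
Since $f(9/4)>1$, w.h.p. there is no such $i$. By Lemma 4(c), $\max_{i,l}z_{il}^2\le p$ w.h.p., that is, $np\,\mathbb P(\xi^2>p)\to0$. Successive values of $p$ have ratio tending to one, so $\varepsilon(s)\to0$. If $\mathbb E\xi^4<\infty$, then (T) follows. Assume from now on that $\mathbb E\xi^4=\infty$.

Formula (9) applies, with $\theta=0$ and, near the origin,
$$\rho(x,y)=\frac{3xy(x+y)-x^3y^3}{\sqrt{(1+x^3)(1+y^3)}}.$$
Since $\|u\|_\infty\to0$, this gives
$$\{\rho(u_i,u_j)\}=3\big(u^{\circ2}u^{\mathsf T}+u(u^{\circ2})^{\mathsf T}\big)+o_P(\|u^{\circ2}\|\|u\|).$$
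By Lemma 3(a), $P$ changes $u$ and $u^{\circ2}$ by $O_P(p^{-1/4})$. Also, $\|yy'^{\mathsf T}+y'y^{\mathsf T}\|\ge\|y\|\|y'\|$ for all vectors $y,y'$. So (9) forces $\|u^{\circ2}\|\|u\|\to0$. By Lemma 3(c), $\|u\|_\infty=o_P(m_p^{-1/4})$.

Put $s_n^2=p\,m_p^{-1/4}$. Lemma 4(c) gives $\max_{i,l}|z_{il}|\le s_n$ w.h.p., that is, $np\,\mathbb P(|\xi|>s_n)\to0$. Hence $\varepsilon(s_n)=o(m_p^{-1/2})$. As $m(s_n)\le m_p$, (T) holds along $(s_n)$. Finally, $s_n\to\infty$ and $s_{n+1}/s_n\to1$. For $s_n\le s\le2s_n$ we have $\varepsilon(s)\le16\varepsilon(s_n)$ and, by (5), $m(s)\le m(s_n)+o(1)$. So (T) holds. ∎

*Proof of Proposition 1.* (i) Fix $A\ge1$. One of the two intervals $\pm\sqrt p\,[A,A+1]$, call it $I$, has probability of order $p^{-\alpha/2}$. Count the triples $(l,i,j)$ with $i<j$ and $z_{il},z_{jl}\in I$. This count is a sum of $p$ independent variables, whose first two moments are of order $p^{2-\alpha}$. Its mean is of order $p^{3-\alpha}\to\infty$, so the count is equivalent to its mean.

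The other coordinates of $z_i$ and $z_j$ are independent of $(z_{il},z_{jl})$, and satisfy the law of large numbers. By Markov's inequality, w.h.p. some triple therefore has
$$u_i=x^2+o(1),\qquad u_j=y^2+o(1),\qquad G_{ij}=xy+o(1),$$
with $x,y\in[A,A+1]$. Lemma 4(a) gives
$$L'_{ij}=e^{-\beta(x^2+y^2)/2}(e^{2\beta xy}-1)+o_P(1),\qquad \hat L'_{ij}=2\beta xy\,e^{-\beta(x^2+y^2)/2}+o_P(1).$$
Thus $L'_{ij}\ge e^{\beta(A^2-1/2)}-1-o_P(1)$, while $|\hat L'_{ij}|\le1$ and $L'_{ii},L'_{jj}\ge-1-o_P(1)$. Since $A$ is arbitrary, both claims follow.

(ii) By Lemmas 1(a) and 4(a), $L'_{ij}=\rho(u_i,u_j)+o_P(1)$ uniformly over $i\ne j$ with bounded $r_i,r_j$. The corresponding diagonal entries are bounded.

Fix distinct $y_1,\ldots,y_q>0$ and a small $\eta$. Lemma 4(d) provides disjoint index sets of common size $n_\star\asymp p^{2-\alpha/2}$, on which $u_i$ is within $\eta$ of $y_1,\ldots,y_q$ respectively. Compress $L'/n_\star$ to the normalized indicators of these sets. For $\eta$ small, the result is w.h.p. as close as we wish to $\{\rho(y_h,y_{h'})\}_{h,h'}$.

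If $\phi$ is not exponential on $[0,\infty)$, this matrix is nonzero for some $y_1,y_2$, by Cauchy's functional equation. If $f(x)=(1+x)^{-\beta}$, then $\phi(y)=\mathbb Ee^{-y\Theta}$ for a Gamma variable $\Theta$. The numerators of $\rho(y_h,y_{h'})$ then form the covariance matrix of the variables $e^{-y_h\Theta}$, which is positive definite. Interlacing concludes.

(iii) By Lemma 4(a), $L'_{ii}=f_0e^{\beta(2+u_i)}-e^{-\beta u_i}+o_P(1)$ for bounded $r_i$. By Lemma 4(d), w.h.p. some $u_i$ is close to any prescribed positive number. ∎

### E. Proof of Theorem 3

Put $\gamma=1/c_0$ and $v_i=e^{-\beta(r_i-1)}$, and assume $\epsilon\le1$. The matrix $\hat K$ is a positive multiple of $vv^{\mathsf T}+V^{1/2}NV^{1/2}$, with
$$N=\frac{2\beta}{1+2\beta^2/p}V^{1/2}G_{\rm off}V^{1/2}-V .$$

*Step 1: the samples with a large entry.* As in [10], we treat large entries separately. Let $s_\star=p^{1/2-\delta}$ with $\delta=\epsilon/(12+4\epsilon)$, so that $q=ps_\star^{-3-\epsilon}=p^{-1/2-\epsilon/4}$. Let $\mathcal B=\{i:\max_l|z_{il}|>s_\star\}$. Then $\mathbb P(i\in\mathcal B)\lesssim q$, so $|\mathcal B|\le p^{1/2-\epsilon/8}$ w.h.p.

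The matrix $\mathbb E[z_iz_i^{\mathsf T};i\in\mathcal B]$ has diagonal entries $O(q)$. Its off-diagonal entries are at most $(\mathbb E[\xi;|\xi|>s_\star])^2=O(q/p)$ in modulus. Therefore $\|\mathbb E[x_ix_i^{\mathsf T};i\in\mathcal B]\|\lesssim q$, and
$$\mathbb E\sum_{i\ne j\in\mathcal B}G_{ij}^2\lesssim pq^2\to0,\qquad \mathbb E\sum_{i\in\mathcal B}\frac{\|M^{\mathsf T}x_i\|^2}p\lesssim q\to0 .$$
Let $Y$ have columns $\sqrt{v_i/p}\,x_i$, $i\in\mathcal B$. Since $v_i$ and $r_iv_i$ are bounded,
$$Y^{\mathsf T}Y=\mathcal D\{r_iv_i\}_{i\in\mathcal B}+o_P(1),\qquad \|Y\|=O_P(1),\qquad \|M^{\mathsf T}Y\|\to0.\tag{10}$$
The means change each $\|x_i\|$ by $O(1)$. So Lemma 4(c) gives $\min_ir_i\ge1-o_P(1)$, and Bernstein's inequality gives $\max_{i\notin\mathcal B}|r_i-1|\to0$.

*Step 2: the other samples.* Condition on $\mathcal B$ and on $(x_i)_{i\in\mathcal B}$. The remaining $n'$ vectors $x_i/\sqrt p$ form a matrix $X=Z+E$. Here $E=MJ'^{\mathsf T}/\sqrt p$, where $J'$ is $J$ without the rows in $\mathcal B$. The entries of $\sqrt pZ$ are i.i.d. with the law of $\xi$ given $|\xi|\le s_\star$.

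Write $E=\sum_{j\le k}\zeta_j\mathsf a_j\mathsf b_j^{\mathsf T}$ for a singular value decomposition in which the $\mathsf b_j$ span the range of $J'$. Then $\zeta_j^2\to\gamma(\ell_j-1)$. Let $\mathcal X,\mathcal Z,\mathcal E$ be the symmetric dilations of $X,Z,E$; for instance $\mathcal Z=\left(\begin{smallmatrix}0&Z\\Z^{\mathsf T}&0\end{smallmatrix}\right)$. On $\Omega=\{\omega:\operatorname{Re}\omega>0,\ \operatorname{Re}\omega^2>(1+\sqrt\gamma)^2\}$, define
$$R=(\omega-\mathcal Z)^{-1},\qquad \bar R=\mathcal D(g_1I_p,\,g_2I_{n'}).$$
The functions $g_1,g_2\sim1/\omega$ solve $g_1=(\omega-\gamma g_2)^{-1}$ and $g_2=(\omega-g_1)^{-1}$. With $h=g_1g_2$,
$$\omega g_1=1+\gamma h,\qquad \omega g_2=1+h,\qquad \omega^2=(1+h)(1+\gamma h)/h.\tag{11}$$
For real $\omega>1+\sqrt\gamma$, $h$ decreases from $\gamma^{-1/2}$ to $0$.

We use two published results.

- Suppose the entries of $\sqrt pZ$ are i.i.d., centered, of unit variance and bounded by a constant. Then the Marchenko–Pastur law holds and $\|Z\|\le1+\sqrt\gamma+o_P(1)$ [15, Chapters 3 and 5]. Moreover, fix a non-real $\omega\in\Omega$, $\eta>0$ and $\kappa>0$. Uniformly over deterministic unit vectors $y,y'$, we have $|y^{\mathsf T}(R-\bar R)y'|\le p^{-1/2+\eta}$ with probability $1-O(p^{-\kappa})$, where $n'/p$ replaces $\gamma$ in $\bar R$ [16, Section 3].
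- A $p\times n'$ matrix with independent centered entries, of variance at most $\sigma^2$ and bounded by $s$, has expected norm $O(\sigma\sqrt p+s\sqrt{\log p})$ [17, Section 3].

Split the entries of $\sqrt pZ$ at a constant level, and center both parts. The mean is $O(s_\star^{-2})$, so it contributes $o(1)$ to $Z$. By the second result, the part above the level contributes an arbitrarily small norm once the level is large. The first result applies to the other part after normalization, and the normalizing factor is arbitrarily close to one.

Let $\Pi_{\mathcal V}$ project on the span of the columns of $\mathcal Y=\binom Y0$ and of the vectors $\binom{\mathsf a_j}0,\binom0{\mathsf b_j}$. This span has dimension at most $p^{1/2-\epsilon/8}+2k$. We apply the entrywise bound in an orthonormal basis of it, with $\eta<\epsilon/8$, and then let the level grow. This gives
$$\|Z\|\le1+\sqrt\gamma+o_P(1),\qquad \|\Pi_{\mathcal V}(R-\bar R)\Pi_{\mathcal V}\|\to0.\tag{12}$$
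By Lipschitz continuity in $\omega$, (12) holds uniformly on compact subsets of $\Omega$, real points included. The Marchenko–Pastur law transfers in the same way.

Combining with Step 1, and listing the indices outside $\mathcal B$ first, we get $N=N_0+o_P(1)$, where
$$N_0=\begin{pmatrix}2\beta X^{\mathsf T}X-(2\beta+1)I&2\beta X^{\mathsf T}Y\\2\beta Y^{\mathsf T}X&-\mathcal D\{v_i\}_{i\in\mathcal B}\end{pmatrix}.$$
In particular $\|N\|=O_P(1)$. In Lemma 2, we have $\nu/n\to1$ and $\|Q-P\|\to0$. Also $|\delta_i|\lesssim\max_{j\ne i}|G_{ij}|+1/\nu$, which vanishes uniformly by Lemma 1(a). Theorem 1 now yields
$$L'=PN_0P+o_P(1).\tag{13}$$

*Step 3: the outliers of $X$.* This is the finite-rank argument of [18]. Write $\mathcal E=U\mathcal SU^{\mathsf T}$, where $U$ has columns $\binom{\mathsf a_j}0,\binom0{\mathsf b_j}$. For real $\omega\in\Omega$, the number of singular values of $X$ above $\omega$ equals the number of eigenvalues of $(U^{\mathsf T}RU)^{1/2}\mathcal S(U^{\mathsf T}RU)^{1/2}$ above $1$. By (12), these eigenvalues are $\pm\zeta_j\sqrt{h(\omega)}+o_P(1)$.

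So $X$ has exactly $k_0$ outliers, located asymptotically where $\zeta_j^2h=1$. By (11), this means $\omega^2=\ell_j/c_0+\ell_j/(\ell_j-1)$. Away from these points, $U^{\mathsf T}(\omega-\mathcal X)^{-1}U=(I-U^{\mathsf T}RU\mathcal S)^{-1}U^{\mathsf T}RU$ gives
$$\mathsf b_i^{\mathsf T}(\omega^2-X^{\mathsf T}X)^{-1}\mathsf b_j=1_{i=j}\frac{1+h}{\omega^2(1-\zeta_j^2h)}+o_P(1).$$
At the pole associated with $\ell$, the limiting residue in the variable $\omega^2$ is
$$\frac{1-\gamma h^2}{1+\gamma h}=\frac{(\ell-1)^2-c_0}{\ell(\ell-1)}.$$
Furthermore,
$$\sum_{j:\,\ell_j=\ell}\mathsf b_j\mathsf b_j^{\mathsf T}=\frac{J'M^{\mathsf T}\Upsilon\Upsilon^{\mathsf T}MJ'^{\mathsf T}}{n(\ell-1)}+o_P(1).$$
Contour integration therefore gives the projection formula of the theorem for the outlier eigenvectors of $X^{\mathsf T}X$.

By (10) and (12), $\|\mathcal ER\mathcal Y\|\to0$. Since $Mc=0$, we also have $\|\mathcal ER\binom0{1_{n'}}\|=o_P(\sqrt n)$. An outlier singular triple $(\hat\omega,\hat{\mathsf a},\hat{\mathsf b})$ of $X$ satisfies $\binom{\hat{\mathsf a}}{\hat{\mathsf b}}=R(\hat\omega)\mathcal E\binom{\hat{\mathsf a}}{\hat{\mathsf b}}$. Hence $\|Y^{\mathsf T}\hat{\mathsf a}\|\to0$ and $1_{n'}^{\mathsf T}\hat{\mathsf b}/\sqrt n\to0$. Padded with zeros, the vectors $\hat{\mathsf b}$ are thus $k_0$ orthonormal approximate eigenvectors of $PN_0P$, with eigenvalues $\lambda(\ell_j)$.

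*Step 4: counting the eigenvalues.* Fix $\lambda=2\beta(\omega^2-1)-1>\lambda_+$, distinct from the $\lambda(\ell_j)$, $j\le k_0$. Then $\|(\omega-\mathcal X)^{-1}\|=O_P(1)$. The identity
$$(\omega-\mathcal X)^{-1}=R+R\mathcal ER+R\mathcal E(\omega-\mathcal X)^{-1}\mathcal ER$$
shows that $\mathcal Y^{\mathsf T}(\omega-\mathcal X)^{-1}\mathcal Y=g_1Y^{\mathsf T}Y+o_P(1)$. By (10) and (11), the Schur complement of the upper left block of $\lambda-N_0$ is
$$\lambda+\mathcal D\{v_i\}-2\beta\big(\omega\,\mathcal Y^{\mathsf T}(\omega-\mathcal X)^{-1}\mathcal Y-Y^{\mathsf T}Y\big)=\mathcal D\{\lambda-(2\beta\gamma hr_i-1)v_i\}_{i\in\mathcal B}+o_P(1).\tag{14}$$

Assume (B). Since $\gamma h<\sqrt\gamma$ and $\min_ir_i\ge1-o_P(1)$, the matrix (14) is positive definite w.h.p. By additivity of inertia and Step 3, $N_0$ has at most $k_0$ eigenvalues above $\lambda$. Letting $r\to\infty$ in (B) shows that $\lambda_+\ge0$, so the same bound holds for $PN_0P$.

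Since $\lambda$ can be arbitrarily close to $\lambda_+$, the approximate eigenvectors of Step 3 account for all eigenvalues that stay above $\lambda_+$, and for their eigenprojectors. On the other hand, the Marchenko–Pastur law and interlacing give $\lambda_j(PN_0P)\ge\lambda_+-o_P(1)$ for each fixed $j$. With (13), this proves the claims under (B).

If (B) fails, there are $r>1$ and an admissible $\lambda>\lambda_+$ such that $(2\beta\gamma hr-1)e^{-\beta(r-1)}>\lambda$, because $\gamma h\to\sqrt\gamma$ as $\lambda\downarrow\lambda_+$. For a tail index in $(3,4)$, Lemma 4(d) provides a diverging number of indices with $r_i$ close to $r$. By Step 1, these indices lie in $\mathcal B$ w.h.p. So (14) has a diverging number of negative eigenvalues. Inertia, interlacing and (13) give the last claim, after slightly decreasing $\lambda$. ∎

## V. Concluding Remarks

Two distinct thresholds govern the Laplacian. The first is at tail index three, below which two samples can share a very large coordinate and their inner product can no longer be linearized. The second is condition (T), beyond which the sample norms produce terms that the spiked model does not contain. Between the two, the shape of the kernel and the treatment of the diagonal decide whether the isolated eigenvalues found for Gaussian data remain the leading ones.

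All our limits hold in probability, whereas [2] works with almost sure convergence for Gaussian data. Theorem 3 is restricted to isotropic noise. Extending it to general covariances through Theorem 1, and finding the exact tail condition at index three, remain open.
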